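\documentclass{article}
\usepackage[margin=1in]{geometry}
\usepackage{times}
\usepackage{amsmath,amsthm,amssymb}

\newtheorem{theorem}{Theorem}
\newtheorem{corollary}{Corollary}
\newtheorem{remark}{Remark}
\newtheorem{definition}{Definition}
\newtheorem{proposition}{Proposition}
\newtheorem{lemma}{Lemma}
\newcommand{\E}{\mathbb{E}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\kl}{d_{kl}}
\newcommand{\hm}{\hat{\mu}}
\newcommand{\bD}{\bar{\Delta}}

\title{How Much Can Boosting Hurt? Tight Finite-Time Comparisons of UCBoost and kl-UCB with Their Weak Learners}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
The UCBoost method of Liu, Wang, Buccapatnam and Shroff combines bandit algorithms by taking the smallest of their upper confidence bounds. Its asymptotic guarantee is at least as good as that of every member, just as the guarantee of kl-UCB is at least as good as that of UCB1. We determine how far this extends to actual regrets, compared on the same instance at the same horizon. Suppose that UCB1 has regret $r$ after $T$ rounds on $K$ arms with rewards in $[0,1]$. We show that kl-UCB and the constant-time version of UCBoost then have regret $O(\min\{Kr,\,r+\sqrt{Kr}\})$, and that this is attained for every $r\le K$. In particular, their regret can be $\Omega(\sqrt{T})$ when that of UCB1 is $1/2$. For Bernoulli rewards it is $O(r)$. The approximation-based version, UCBoost($\epsilon$), can lose a factor of $K$ for every $\epsilon$, even when $r=T^{1/2-o(1)}$, and it never loses more than $O(K)$. Finally, no policy of any kind is within a constant factor of both UCB1 and kl-UCB unless it is allowed an additive term of order $K$. The upper bounds rest on a formula that gives the regret of UCB1 and its relatives, up to constants, on every instance and at every horizon.
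\end{abstract}

\section{Introduction}

\begin{table}[t]
\centering
\small
\caption{Regret of the boosted algorithms on an instance and horizon at which UCB1 has regret $r$}
\label{table:summary}
\begin{tabular}{|c|c|c|c|}
\hline
 & UCBoost($\{d_{bq},d_h\}$) & kl-UCB, UCBoost($\{d_{bq},d_h,d_{lb}\}$) & UCBoost($\epsilon$)\\
\hline
Additive gap to $\kl$ & unbounded & $0$, $1/e$ & $\epsilon$\\
\hline
Regret & $O(r)$ & $O(\min\{Kr,\,r+\sqrt{Kr}\})$ & $O(Kr)$\\
\hline
Matching examples & -- & every $r\le K$ & $r=T^{1/2-o(1)}$\\
\hline
\end{tabular}
\end{table}

In a stochastic multi-armed bandit problem, a learner repeatedly pulls one of $K$ arms and receives a random reward. Its regret is the expected reward that it loses over $T$ rounds by not always pulling the best arm. Lai and Robbins \cite{lai} found the best possible asymptotic growth of the regret.

Upper confidence bound (UCB) algorithms have approached this limit by using tighter and tighter bounds. UCB1 \cite{auer} is based on Hoeffding's inequality. The kl-UCB algorithm \cite{garivier,maillard,cappe} uses the Bernoulli Kullback-Leibler divergence $\kl$ instead, and its asymptotic guarantee is at least as good on all rewards in $[0,1]$. Liu et al.\ \cite{liu} turned tightening into a general method, UCBoost, which takes the minimum of several cheap confidence bounds. With three closed-form bounds, its divergence is within $1/e$ of $\kl$. With $O(\log(1/\epsilon))$ operations per arm, it is within $\epsilon$.

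The case for this method is that adding a member to the ensemble does no harm. Liu et al.\ establish this for the asymptotic guarantee \cite[Theorem 2 and Remark 2]{liu} and observe it in simulations with about ten arms. However, their motivating applications have very many arms, so the asymptotic regime may never be reached. At a finite horizon, a tighter bound also lowers the indices of the good arms, and the pulls that those arms lose must go elsewhere. A comparison of two upper bounds does not show which algorithm has the smaller regret.

We ask how far the boosting guarantee can be improved toward a comparison of the regrets themselves. Our contributions are as follows (see also Table \ref{table:summary}).
\begin{itemize}
\item We call a weak learner \emph{regular} if its semi-distance function is continuous, symmetric and satisfies a relaxed triangle inequality. This covers UCB1 and the two alternatives to it proposed in \cite{liu}. We determine the regret of every regular learner up to constants, for all instances and horizons (Theorem \ref{thm:formula}). It follows that boosting regular learners costs at most a constant factor (Corollary \ref{cor:regular}).
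\item We show that every ensemble with a bounded additive gap to $\kl$ can have regret of order $\min\{Kr,\sqrt{Kr}\}$ where regular learners have regret $O(r)$, for every $r\le K$ (Theorem \ref{thm:lower}). For kl-UCB and the three-member ensemble we prove a matching upper bound, and we show that they lose only a constant factor on Bernoulli rewards (Theorem \ref{thm:upper}).
\item We show that a different way of combining algorithms cannot remove the loss. Competing with both UCB1 and kl-UCB up to a constant factor requires an additive term of order $K$, and such a term suffices (Theorem \ref{thm:any}).
\item We show that the regret of UCBoost($\epsilon$) can be $K$ times that of its own member UCB1, while both regrets are $T^{1/2-o(1)}$ (Theorem \ref{thm:eps}). Up to a constant, this is the largest factor possible for any ensemble that contains UCB1.
\end{itemize}

\noindent{\bf Related Work.} The closest results are the comparisons of guarantees by Garivier and Capp\'e \cite{garivier} and by Liu et al.\ \cite{liu}. Our examples are consistent with their theorems. To our knowledge, neither a uniform comparison of the actual regrets of kl-UCB and UCB1 nor an unbounded separation in favor of UCB1 was known.

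Garivier, M\'enard and Stoltz \cite{gms} proved lower bounds for the initial phase in which regret grows linearly. Kalvit and Zeevi \cite{kalvit} found the limiting allocation of UCB1 when the gaps shrink with the horizon. Han, Khamaru and Zhang \cite{han} gave a precise fixed-point approximation of its regret for Gaussian rewards. The idea that nearly equal indices force comparable numbers of pulls comes from the last two works. Theorem \ref{thm:formula} gives up their sharp constants in exchange for covering all bounded rewards, all $T>K$ and a class of indices.

Agarwal et al.\ \cite{agarwal} and Arora, Marinov and Mohri \cite{arora} studied master algorithms that compete with black-box bandit learners, including lower bounds. Lattimore \cite{lattimore} showed that unusually low regret on some instances must be paid for on others. Theorem \ref{thm:any} uses the same standard change of measure, but it concerns two fixed, classical algorithms. Our first example exploits the fact that kl-UCB begins with a form of the stay-with-a-winner rule \cite{robbins,berry}.

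\section{Problem Formulation}

There are $K\ge2$ arms and $T>K$ rounds. Arm $a$ produces i.i.d.\ rewards in $[0,1]$ with mean $\mu_a$, independently of the other arms. For the analysis we number the arms so that $\mu^*=\mu_1\ge\dots\ge\mu_K$, and we put
\[
\Delta_a=\mu^*-\mu_a,\qquad \bD_k=\frac1k\sum_{a\le k}\Delta_a .
\]
Let $N_a(t)$ be the number of pulls of arm $a$ in the first $t$ rounds, and let $\hm_{a,m}$ be the average of its first $m$ rewards. The \emph{count} of arm $a$ in round $t$ is $N_a(t-1)$. The regret of a policy $\pi$ is $R_\pi=\sum_a\Delta_a\E[N_a(T)]$.

We use the exploration function that is analyzed in \cite{liu},
\[
f(t)=\log t+3\log\log t,\qquad\text{and we write } L=f(T).
\]
Note that $f(t)>1$ for $t\ge3$. For a function $g$ with $g(p,p)\le0$, define the index
\[
u_g(p,\delta)=\sup\{q\in[p,1]:g(p,q)\le\delta\}.
\]
The algorithm UCB($g$) first pulls each arm once. In round $t>K$, it gives the index $u_g(\hm_{a,m},f(t)/m)$ to an arm $a$ with count $m$, and it pulls an arm with the largest index. Ties, which \cite{liu} leaves unspecified, go to an arm with the smallest count, and any remaining ties are broken arbitrarily. We write $R_g$ for the regret of UCB($g$).

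UCBoost($D$) uses the index $\min_{d\in D}u_d$. As shown in \cite{liu}, it coincides with UCB($g$) for the \emph{envelope} $g=\max_{d\in D}d$. We therefore state our results in terms of $g$.

\section{Preliminaries}

We recall the functions used in \cite{liu}:
\begin{align*}
\kl(p,q)&=p\log\frac pq+(1-p)\log\frac{1-p}{1-q}, &
d_{lb}(p,q)&=p\log p+(1-p)\log\frac{1-p}{1-q},\\
d_{sq}(p,q)&=2(p-q)^2, &
d_{bq}(p,q)&=2(p-q)^2+\tfrac49(p-q)^4,\\
d_h(p,q)&=(\sqrt p-\sqrt q)^2+(\sqrt{1-p}-\sqrt{1-q})^2 .
\end{align*}
All of them are \emph{kl-dominated}, that is, at most $\kl$. Following \cite{liu}, we refer to UCB($\kl$) as kl-UCB and to UCB($d_{sq}$) as UCB1. A \emph{strong semi-distance function} is non-negative, vanishes exactly when $p=q$, and on $\{p\le q\}$ is non-increasing in $p$ and non-decreasing in $q$. Finite-time comparisons need more than monotonicity.

\begin{definition}\emph{(Regular function)}
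Let $\kappa\ge1$. A kl-dominated strong semi-distance function $d:[0,1]^2\to\mathbb{R}$ is $\kappa$-regular if it is continuous and symmetric, and
\begin{equation}\label{eq:triangle}
d(p,s)\le\kappa\big(d(p,q)+d(q,s)\big)\qquad\text{for all }p\le q\le s.
\end{equation}
\end{definition}

An envelope can approximate $\kl$ in two different senses.

\begin{definition}\emph{(Close function)}
A kl-dominated function $g$ is $\kappa$-close if $g\ge\kl/\kappa$ on $\{p\le q\}$. It is additively close if $g\ge\kl-\beta$ on $\{p\le q\}$ for some finite $\beta$.
\end{definition}

The main guarantees of \cite{liu} are of the additive kind. The next lemma, proved in Section \ref{app:examples}, classifies the functions above.

\begin{lemma}\label{lem:examples}
\begin{enumerate}
\item The functions $d_{sq}$ and $d_h$ are $2$-regular, and $d_{bq}$ is $8$-regular.
\item The maximum of finitely many $\kappa$-regular functions is $\kappa$-regular.
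\item A kl-dominated function $g\ge d_{lb}$ is additively close. If also $g\ge d_h$, then it is $14$-close.
\end{enumerate}
\end{lemma}

Throughout, $c$ and $C$ denote positive constants that depend only on $\kappa$ and may change from line to line. They never depend on $K$, $T$ or the reward distributions. We have not optimized them, and the values of $C$ given by the proofs are large.

\section{Boosting}

We first find the regret of a regular weak learner. We then compare it with the regret of an ensemble, and finally with that of an arbitrary policy.

\subsection{The Generic UCB Algorithm}

For a regular function $d$, define
\begin{equation}\label{eq:phi}
\Phi_d=\min_{1\le k\le K}\left\{T\bD_k+L\sum_{a>k:\,\Delta_a>0}\frac{\Delta_a}{d(\mu_a,\mu^*)}\right\}.
\end{equation}
The first term is the cost of sampling the best $k$ arms uniformly. The second is the cost of ruling out the other arms.

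\begin{theorem}\label{thm:formula}
If $d$ is $\kappa$-regular, then for every instance and every $T>K$,
\[
c\,\Phi_d\le R_d\le C\,\Phi_d .
\]
\end{theorem}

The proof is in Section \ref{app:formula}. On a fixed instance, $\Phi_d/\log T$ tends to the constant in the asymptotic guarantee of \cite{liu}. The useful feature of (\ref{eq:phi}) is that it can only decrease when $d$ increases. Together with Lemma \ref{lem:examples}, this gives a finite-time boosting guarantee whose constant does not depend on the size of the ensemble.

\begin{corollary}\label{cor:regular}
If $D$ is a finite set of $\kappa$-regular functions, then the regret of UCBoost($D$) is at most $C\min_{d\in D}R_d$ for every instance and every $T>K$.
\end{corollary}

\begin{remark}\label{rem:uncapped}
The index of UCB($d_{sq}$) is truncated at $1$. The proof of Theorem \ref{thm:formula} also applies to the untruncated index $p+\sqrt{\delta/2}$, because $d_{sq}$ is monotone and satisfies (\ref{eq:triangle}) on the whole real line. Hence Theorems \ref{thm:upper}--\ref{thm:any} hold for that version of UCB1 as well.
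\end{remark}

\subsection{The UCBoost Algorithm}

A regular function is bounded, so it is not additively close. Corollary \ref{cor:regular} therefore covers neither kl-UCB nor the two main algorithms of \cite{liu}. The following result does.

\begin{theorem}\label{thm:upper}
Let $d$ be $\kappa$-regular and let $g$ be kl-dominated. For every instance and every $T>K$:
\begin{enumerate}
\item if $g\ge d/\kappa$ on $\{p\le q\}$, then $R_g\le CKR_d$;
\item if $g$ is $\kappa$-close, then $R_g\le C\min\{KR_d,\;R_d+\sqrt{KR_d}\}$;
\item if $g$ is $\kappa$-close and all rewards are Bernoulli, then $R_g\le CR_d$.
\end{enumerate}
\end{theorem}

The proof is in Section \ref{app:upper}. Part 1 applies to every ensemble that contains $d$. Parts 2 and 3 apply to kl-UCB and to UCBoost($\{d_{bq},d_h,d_{lb}\}$), against every regular learner.

When $R_d\ge K$, part 2 says that only a constant factor is lost. In the rest of the range, the bound cannot be improved.

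\begin{theorem}\label{thm:lower}
Let $T\ge2K$ and $0<r\le K$. There is an instance on which every $\kappa$-regular $d$ and every additively close $g$ satisfy
\[
R_d\le Cr\qquad\text{and}\qquad R_g\ge\tfrac1{16}\min\{Kr,\sqrt{Kr}\}.
\]
\end{theorem}

The proof, in Section \ref{app:lower}, uses the following instance, which we call $I(M,y)$. It has $M$ \emph{risky} arms, which pay $0$ with probability $y$ and $1$ otherwise. The other $K-M$ arms are \emph{safe} and always pay $1-y/2$, so they are optimal. An additively close index equals $1$ only for an arm that has always paid $1$. The algorithm therefore abandons the safe arms until every risky arm has failed. A regular learner spreads its pulls over all the arms, most of which are safe.

For a concrete case, take $M\ge2$, $K=M^2$, $T=2K$ and $y=1/(2M)$. Since $f(t)\ge2$ for $t\ge4$, every arm with count $1$ has UCB1 index $1$. So UCB1 pulls each arm exactly twice. With (\ref{eq:risky}) below, this gives
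\[
R_{d_{sq}}=\frac12,\qquad R_{\kl}\ge\frac M8=\sqrt{\frac{T}{128}} .
\]
By Theorem \ref{thm:upper}, the order $\sqrt T$ is the largest possible when UCB1 has bounded regret.

\begin{remark}
The means in these examples have to be near $1$. The proof of Theorem \ref{thm:upper} also gives $R_g\le CR_d+8\sum_{a:\Delta_a>0}\Delta_a/(1-\mu_a)$ for $\kappa$-close $g$. Since $R_d\ge\sum_a\Delta_a$, it follows that $R_g\le CR_d/(1-\mu^*)$.
\end{remark}

\subsection{Other Ways of Boosting}

Theorem \ref{thm:lower} might suggest replacing the minimum of the indices by a better rule, one that behaves like UCB1 or like kl-UCB according to which is better. The next theorem rules this out. The policy in it may be randomized, may use the whole history, and may know $K$ and $T$.

\begin{theorem}\label{thm:any}
Let $d$ be $\kappa$-regular, let $g$ be additively close, and let $T\ge K^2$. Suppose that, for some $\rho\ge1$ and $B\ge0$, a policy $\pi$ satisfies
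\[
R_\pi\le\rho\min\{R_d,R_g\}+B
\]
at horizon $T$ on all $K$-armed instances. Then $\rho^2(B+1)\ge cK$.
\end{theorem}

The proof is in Section \ref{app:any}. A constant factor $\rho$ thus requires $B=\Omega(K)$ as $K$ grows. Conversely, Theorem \ref{thm:upper} gives $R_{\kl}\le CR_d+CK$. So for $g=\kl$, kl-UCB itself has the best possible order of additive term.

\section{The UCBoost($\epsilon$) Algorithm}

Let $\epsilon\in(0,1)$ and $q_i=1-(1+\epsilon)^{-i}$. For an arm with empirical mean $p$, the ensemble of UCBoost($\epsilon$) consists of $d_{sq}$, $d_{lb}$ and the step functions $\kl(p,q_i)\mathbf{1}\{q>q_i\}$ with
\begin{equation}\label{eq:steps}
\left\lceil\frac{-\log(1-p)}{\log(1+\epsilon)}\right\rceil\le i\le
\left\lceil\frac{-\log(1-e^{-\epsilon/p})}{\log(1+\epsilon)}\right\rceil .
\end{equation}
Its envelope lies between $d_{sq}$ and $\kl$, so its regret is $O(K)$ times that of UCB1. The envelope is also within $\epsilon$ of $\kl$, and one might expect the stronger bound for kl-UCB to hold when $\epsilon$ is small. It fails for every $\epsilon$.

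\begin{theorem}\label{thm:eps}
Fix $\epsilon\in(0,1)$ and $K\ge2$. For every large $T$ there is a $K$-armed instance such that, as $T\to\infty$,
\[
R_{\mathrm{UCBoost}(\epsilon)}=(1+o(1))\frac{\sqrt T}{L^3},\qquad
R_{d_{sq}}=(1+o(1))\frac{\sqrt T}{KL^3},\qquad
R_{\kl}=O(L^3).
\]
\end{theorem}

The proof is in Section \ref{app:eps}. For $p$ near $1$ the range (\ref{eq:steps}) is empty, and the index can be determined by $d_{lb}$. That index is a function of the empirical mean plus a bonus of order $L/m$, where $m$ is the count. Such a bonus is too small to offset sampling noise. The noisy optimal arms are dropped one after another, and a slightly worse noiseless arm takes almost all the pulls. This can happen even though every index is a valid upper confidence bound.

\begin{remark}
There is a simple repair. Adding $d_h$ to UCBoost($\epsilon$) costs $O(1)$ operations per arm and keeps the envelope within $\epsilon$ of $\kl$. By Lemma \ref{lem:examples} the new envelope is $14$-close, so all three parts of Theorem \ref{thm:upper} apply.
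\end{remark}

The same property of $d_{lb}$ shows that the regularity of the comparator cannot be dropped from Theorem \ref{thm:upper}, even with two arms.

\begin{proposition}\label{prop:irregular}
For every large $T$ there is a two-armed instance on which $R_{d_{lb}}\le L+1$, while $R_g\ge\sqrt{TL}/60$ for every $g$ with $d_{sq}\le g\le\kl$.
\end{proposition}

The proof is in Section \ref{app:irregular}. The function $d_{lb}$ is not a strong semi-distance function. However, $\max\{d_{lb},d_{sq}/(2T)\}$ is a kl-dominated one by \cite[Lemma 2]{liu}, and it produces the same indices up to time $T$.

\section{Conclusion}

We compared boosted UCB algorithms with their weak learners at every finite horizon. Boosting regular learners loses at most a constant factor. A bounded additive gap to the KL divergence forces regret of order $\min\{Kr,\sqrt{Kr}\}$ on some instance where UCB1 has regret $O(r)$, for every $r\le K$. Both kl-UCB and the three-member ensemble match this bound, and no policy can compete with them and with UCB1 up to a constant factor without an additive term of order $K$. UCBoost($\epsilon$) loses the full factor $K$ even when the regret is large, and one more weak learner repairs this.

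We leave two questions open. One is whether part 3 of Theorem \ref{thm:upper} holds for every ensemble that contains $d$. The other is whether Theorem \ref{thm:any} is tight when $\rho$ grows with $K$.

\appendix

\section{Proof of Theorem \ref{thm:formula}}\label{app:formula}

\subsection{Notation and Concentration}

Write $d^+(p,q)=d(p,q)$ if $p<q$ and $d^+(p,q)=0$ otherwise, and define $\kl^+$ in the same way. If $d$ is $\kappa$-regular, then
\begin{equation}\label{eq:chain}
d^+(p,s)\le\kappa\big(d^+(p,q)+d^+(q,s)\big)\qquad\text{for all }p,q,s .
\end{equation}
This is (\ref{eq:triangle}) when $p\le q\le s$, and it follows from monotonicity in the other cases. Symmetry and kl-domination also give
\begin{equation}\label{eq:bounded}
d\le d(0,1)\le\kappa\big(\kl(0,\tfrac12)+\kl(1,\tfrac12)\big)\le2\kappa .
\end{equation}

We use three known inequalities for the averages $\hm_m$ of i.i.d.\ variables in $[0,1]$ with mean $\mu$:
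\begin{align}
\PP(\hm_m\ge q)&\le e^{-m\kl(q,\mu)} &&(q>\mu),\label{eq:chernoff}\\
\PP\big(\exists m\le t:\ m\,\kl^+(\hm_m,\mu)>x\big)&\le e\lceil x\log t\rceil e^{-x} &&(x>1,\ t\ge2),\label{eq:gc}\\
\PP\big(\exists m\ge1:\ 1-\hm_m>\lambda(1-\mu)\big)&\le1/\lambda &&(\lambda>0).\label{eq:doob}
\end{align}
Inequality (\ref{eq:chernoff}) and its analogue for the lower tail are from \cite{hoeffding}. Inequality (\ref{eq:gc}) is \cite[Theorem 10]{garivier}, with sampling stopped at the first violation. Inequality (\ref{eq:doob}) is Doob's maximal inequality for the reversed martingale $1-\hm_m$.

Let $G$ be the event that $m\,\kl(\hm_{a,m},\mu_a)\le4L$ for all arms $a$ and all $m\le T$. By (\ref{eq:chernoff}) and its analogue,
\[
\PP(G^c)\le2KTe^{-4L}\le2/T^2 .
\]
On $G$, symmetry and kl-domination give $d^+(\mu_a,\hm_{a,m})\le4L/m$.

Put $\eta=1/(600\kappa^2)$. Call an arm $b$ \emph{typical} if, for all $m\le T$,
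\begin{equation}\label{eq:typical}
m\,\kl^+(\hm_{b,m},\mu_b)\le\eta L\qquad\text{and}\qquad1-\hm_{b,m}\le32(1-\mu_b).
\end{equation}
These events are independent across arms. By (\ref{eq:gc}) and (\ref{eq:doob}), there is a constant $T_0\ge9$, depending only on $\kappa$, with the following property. For $T\ge T_0$, each arm is typical with probability at least $15/16$, and $f(\sqrt T)\ge L/3$.

\subsection{Three Lemmas}

The first lemma is the usual UCB argument.

\begin{lemma}\label{lem:pulls}
Let $d$ be $\kappa$-regular and let $d/\kappa\le g\le\kl$ on $\{p\le q\}$. Under UCB($g$), every arm with $\Delta_a>0$ satisfies $\E[N_a(T)]\le CL/d(\mu_a,\mu^*)$. Consequently, $R_g\le CK\Phi_d$.
\end{lemma}

\begin{proof}
We have $u_{\kl}(p,\delta)\le u_g(p,\delta)\le u_d(p,\kappa\delta)$. By (\ref{eq:gc}), the expected number of rounds in which the index of arm $1$ is below $\mu^*$ is at most
\[
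\sum_{t=3}^Te\lceil f(t)\log t\rceil e^{-f(t)}\le CL .
\]
Suppose that arm $a$ is pulled in any other round, with count $m\ge1$. Its index $u$ is then at least $\mu^*$. On $G$, (\ref{eq:chain}) gives
\[
d(\mu_a,\mu^*)\le d^+(\mu_a,u)\le\kappa\big(d^+(\mu_a,\hm_{a,m})+d^+(\hm_{a,m},u)\big)\le\kappa(4+\kappa)L/m .
\]
Hence $\E[N_a(T)]\le1+CL+T\PP(G^c)+\kappa(4+\kappa)L/d(\mu_a,\mu^*)$, and the first claim follows from (\ref{eq:bounded}).

For the second claim, let $k$ attain the minimum in (\ref{eq:phi}). The arms $a\le k$ contribute at most $T\Delta_k\le kT\bD_k$ to the regret, and the first claim handles the other arms.
\end{proof}

The second lemma compares the counts of two arms.

\begin{lemma}\label{lem:counts}
Let $d$ be $\kappa$-regular and $T\ge T_0$. Suppose that $G$ holds and that UCB($d$) pulls arm $a$, with count $m\ge1$, in a round $t\ge\sqrt T$. Then every typical arm $b$ satisfies
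\[
N_b(t-1)\ge\frac1{36\kappa^2}\min\left\{m,\ \frac{L}{d^+(\mu_b,\mu_a)}\right\},
\]
where $L/0=\infty$.
\end{lemma}

\begin{proof}
Let $m'=N_b(t-1)$, and let $u_a$ and $u_b$ be the two indices. We may assume that $m'<m$. The tie rule then gives $u_b<u_a\le1$. By continuity, $d(\hm_{b,m'},u_b)=f(t)/m'\ge L/(3m')$.

Apply (\ref{eq:chain}) to the chain $\hm_{b,m'},\mu_b,\mu_a,\hm_{a,m},u_a$, splitting first at $\mu_a$. This gives
\[
\frac{L}{3m'}\le d^+(\hm_{b,m'},u_a)\le\kappa^2\left(\frac{\eta L}{m'}+d^+(\mu_b,\mu_a)+\frac{4L}m+\frac Lm\right).
\]
Since $\kappa^2\eta\le1/6$, we obtain $L/(6m')\le6\kappa^2\max\{d^+(\mu_b,\mu_a),L/m\}$.
\end{proof}

The third lemma finds a good arm that is typical and is not pulled often.

\begin{lemma}\label{lem:witness}
Let $T\ge T_0$ and $1\le k\le K$, and put $j=\lceil k/2\rceil$ and $n=4T/k$. The following hold for any UCB($g$).
\begin{enumerate}
\item There is an event $W\subseteq G$ with $T\PP(W^c)\le2n$ on which some typical arm $b\le j$ has $N_b(T)\le n$. We call this arm the witness.
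\item Any pull of an arm with count at least $n$ occurs in a round $t\ge\sqrt T$.
\item The arms $a\le j$ contribute at most $2T\bD_k$ to the regret.
\end{enumerate}
\end{lemma}

\begin{proof}
Let $W$ be the event that $G$ holds and more than $k/4$ of the arms $1,\dots,j$ are typical. These arms cannot all have more than $n$ pulls. Since $k/4\le j/2$, Hoeffding's inequality gives
\[
\PP(W^c)\le e^{-2j(7/16)^2}+2/T^2\le e^{-k/6}+2/T^2 .
\]
Thus $T\PP(W^c)\le6T/k+1\le2n$.

A pull with count at least $n$ has $t>K$ and $t>n\ge T/K$, so $t^2>T$. Finally, at least $k/2$ of the first $k$ arms have gap at least $\Delta_j$, so $\Delta_j\le2\bD_k$.
\end{proof}

\subsection{The Upper Bound}

If $T<T_0$, then $K<T_0$ and Lemma \ref{lem:pulls} suffices. Otherwise, let $k$ attain the minimum in (\ref{eq:phi}), and use the notation of Lemma \ref{lem:witness}. By Lemmas \ref{lem:pulls} and \ref{lem:witness}, the arms $a>k$ and the arms $a\le j$ contribute at most $C\Phi_d$.

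Let $j<a\le k$, and suppose that on $W$ this arm is pulled with count $m\ge n$. The witness $b$ has $\mu_b\ge\mu_a$, so Lemma \ref{lem:counts} gives $n\ge m/(36\kappa^2)$. Hence $N_a(T)\le Cn$ on $W$, and so $\E[N_a(T)]\le Cn$. These arms contribute at most $Cnk\bD_k\le C\Phi_d$.

\subsection{The Lower Bound}

The initial pulls give $R_d\ge K\bD_K$. Since $\Phi_d\le T\bD_K$, this settles the case $T<\max\{T_0,2K\}$.

Otherwise, let $H$ be the largest count with which any arm is pulled in a round $t>T/2$. In these rounds all counts are at least $1$, and $t\ge\sqrt T$. Let the integer $h\ge1$ be a median of $H$. By monotonicity, the arms with $d(\mu_a,\mu^*)\le L/h$ are the arms $1,\dots,k$ for some $k\ge1$.

Fix an arm $b$. With probability at least $1/2-1/16-2/T^2\ge1/4$, we have $H\ge h$, arm $b$ is typical, and $G$ holds. Apply Lemma \ref{lem:counts} in a round that attains $H$, and use $d^+(\mu_b,\mu_a)\le d(\mu_b,\mu^*)$. This gives $\E[N_b(T)]\ge c\min\{h,L/d(\mu_b,\mu^*)\}$. Therefore
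\begin{equation}\label{eq:lowerphi}
R_d\ge c\left(kh\bD_k+L\sum_{a>k}\frac{\Delta_a}{d(\mu_a,\mu^*)}\right).
\end{equation}
If $kh\ge T/4$, then (\ref{eq:lowerphi}) gives $R_d\ge c\Phi_d$.

Suppose that $kh<T/4$. With probability at least $1/2$ we have $H\le h$, and then each arm is pulled at most $h$ times in the rounds $t>T/2$. At least $T/4$ of these rounds must go to arms $a>k$, whose gaps are at least $\bD_k$. Hence $R_d\ge T\bD_k/8$. Averaging this bound with (\ref{eq:lowerphi}) completes the proof. \qed

\section{Proofs}

\subsection{Proof of Lemma \ref{lem:examples}}\label{app:examples}

\begin{proof}
The functions $d_{sq}$, $d_{bq}$ and $d_h$ are kl-dominated strong semi-distance functions \cite{liu}, and they are continuous and symmetric. Both $d_{sq}$ and $d_h$ are squares of metrics. Part 1 now follows from $(x+y)^2\le2(x^2+y^2)$ and $(x+y)^4\le8(x^4+y^4)$. Part 2 holds because each defining property is preserved by a finite maximum.

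For part 3, let $p<q$. The gap between $\kl$ and $d_{lb}$ is $-p\log q\le1/e$, as observed in \cite{liu}. Put $\ell=\log\frac{1-p}{1-q}$. If $\ell>2$, then $p\log p\ge p-1$ gives
\[
d_{lb}(p,q)\ge(1-p)(\ell-1)\ge(1-p)\ell/2\ge\kl(p,q)/2 .
\]
If $\ell\le2$, we bound $\kl$ by the chi-square divergence:
\begin{align*}
\kl(p,q)&\le(\sqrt p-\sqrt q)^2\big(1+\sqrt{p/q}\big)^2+(\sqrt{1-p}-\sqrt{1-q})^2\big(1+e^{\ell/2}\big)^2\\
&\le(1+e)^2d_h(p,q)\le14\,d_h(p,q).\qedhere
\end{align*}
\end{proof}

\subsection{Proof of Theorem \ref{thm:upper}}\label{app:upper}

The divergence $\kl$ is not regular, but it has the following restricted forms of regularity.

\begin{lemma}\label{lem:kl}
Let $0\le p<q\le s<1$ and $1-p\le\lambda(1-q)$. Then
\[
\kl(p,s)\le(1+3\lambda)\big(\kl(p,q)+\kl(q,s)\big)\qquad\text{and}\qquad\kl(p,q)\le\lambda\,\kl(q,p).
\]
\end{lemma}

\begin{proof}
Put $v=q(1-q)$ and $\theta=\log\frac{s(1-q)}{q(1-s)}$. Direct expansion gives
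\[
\kl(p,s)=\kl(p,q)+\kl(q,s)+(q-p)\theta .
\]
We also have
\begin{align*}
\kl(p,q)&=\int_p^q\frac{x-p}{x(1-x)}\,dx\ge\frac{(q-p)^2}{2\lambda v},\\
\kl(q,s)&=\int_0^\theta\frac{v(e^x-1)}{1-q+qe^x}\,dx\ge v\int_0^\theta(1-e^{-x})\,dx\ge\frac v3\min\{\theta,\theta^2\}.
\end{align*}
If $\theta\le1$, then
\[
(q-p)\theta\le\frac{(q-p)^2}{2v}+\frac{v\theta^2}2\le\lambda\kl(p,q)+\tfrac32\kl(q,s).
\]
If $\theta>1$, then $q-p\le q(1-p)\le\lambda v$ gives $(q-p)\theta\le3\lambda\kl(q,s)$. Since $\lambda\ge1$, this proves the first inequality.

For the second, the fact that $1/x$ is decreasing gives
\[
(1-q)\kl(p,q)\le\int_p^q\frac{x-p}x\,dx\le\int_p^q\frac{q-x}x\,dx\le(1-p)\kl(q,p).\qedhere
\]
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:upper}]
Part 1 follows from Lemma \ref{lem:pulls} and Theorem \ref{thm:formula}. A $\kappa$-close function satisfies the hypothesis of part 1. This gives the first bound in part 2, and it gives parts 2 and 3 entirely when $T<T_0$.

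Now let $g$ be $\kappa$-close and $T\ge T_0$. Let $k$ attain the minimum in (\ref{eq:phi}), and use the notation of Lemma \ref{lem:witness}. As before, the arms $a>k$ and $a\le j$ contribute at most $C\Phi_d$. We claim that
\begin{equation}\label{eq:claim}
\E[N_a(T)]\le Cn+\frac8{1-\mu_a}\qquad\text{for }j<a\le k\text{ with }\Delta_a>0 .
\end{equation}
If $\mu_j=1$, the witness always has index $1$. The tie rule then gives $N_a(T)\le n+1$ on $W$, which implies (\ref{eq:claim}). So assume $\mu_j<1$, and define $w\in(\mu_j,1)$ by $\kl(\mu_j,w)=\eta L/n$.

\medskip
\emph{Step 1: on $W$, the witness has index at least $w$ in every round $t>K$ with $t\ge\sqrt T$.}
Let $m\le n$ be the count of the witness $b$, and let $p$ be its empirical mean. If $p\ge\mu_j$, then $\kl^+(p,w)\le\eta L/m$. If $p<\mu_j$, then (\ref{eq:typical}) and $\mu_b\ge\mu_j$ give $\kl(p,\mu_j)\le\eta L/m$ and $1-p\le32(1-\mu_j)$. Lemma \ref{lem:kl} then gives $\kl(p,w)\le194\eta L/m$. In both cases $\kl^+(p,w)\le L/(3m)\le f(t)/m$. Since $g\le\kl$, the index is at least $w$.

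\medskip
\emph{Step 2: the number of pulls of arm $a$.}
Define $x\in(\mu_j,w)$ by $\kl(\mu_j,x)=\eta L/(14n)$, and put $q=\min\{x,(1+\mu_j)/2\}$. Lemma \ref{lem:kl} with $\lambda=2$ gives
\[
\kl(q,w)\ge\tfrac17\kl(\mu_j,w)-\kl(\mu_j,q)\ge\frac{\eta L}{14n}.
\]
Suppose that on $W$ arm $a$ is pulled with count $m\ge n$. By Step 1 its index is at least $w$. Since $g\ge\kl/\kappa$, we have $\kl^+(\hm_{a,m},w)\le\kappa L/m$. So either $\hm_{a,m}>q$ or $m\le14\kappa n/\eta$. As $q>\mu_j\ge\mu_a$, inequality (\ref{eq:chernoff}) gives
\[
\E[N_a(T)]\le Cn+\sum_{m\ge1}\PP(\hm_{a,m}>q)\le Cn+\frac1{\kl(q,\mu_a)} .
\]
If $q=x$, the second inequality of Lemma \ref{lem:kl} gives $\kl(q,\mu_a)\ge\kl(q,\mu_j)\ge\eta L/(28n)$, so the last term is at most $Cn$. Otherwise $q-\mu_a\ge(1-\mu_a)/2$, and
\[
\kl(q,\mu_a)=\int_{\mu_a}^q\frac{q-z}{z(1-z)}\,dz\ge\frac{(q-\mu_a)^2}{2(1-\mu_a)}\ge\frac{1-\mu_a}8 .
\]
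This proves (\ref{eq:claim}).

\medskip
\emph{Step 3: summation.}
For the arms in (\ref{eq:claim}), let $e_a=\max\{0,\E[N_a(T)]-Cn\}$, with the constant $C$ of that inequality. Then $\sum_ae_a\le T$. Also $\Delta_ae_a\le8$, because $\Delta_a\le1-\mu_a$. By the Cauchy-Schwarz inequality,
\[
\sum_a\Delta_ae_a\le\sum_a\sqrt{8\Delta_ae_a}\le\sqrt{8k\bD_kT}\le\sqrt{8K\Phi_d}.
\]
Since $nk\bD_k\le4\Phi_d$, we obtain $R_g\le C\Phi_d+\sqrt{8K\Phi_d}$. Theorem \ref{thm:formula} now gives part 2.

\medskip
\emph{Step 4: Bernoulli rewards.}
If $32n(1-\mu_j)\ge1$, the last term of (\ref{eq:claim}) is at most $256n$. Otherwise, (\ref{eq:typical}) shows that the number of zeros among the first $\lfloor n\rfloor$ rewards of the witness is less than one. The witness then always has index $1$, and $N_a(T)\le n+1$ on $W$. In both cases $\E[N_a(T)]\le Cn$. Hence $R_g\le C\Phi_d$, and part 3 follows from Theorem \ref{thm:formula}.
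\end{proof}

\subsection{Proof of Theorem \ref{thm:lower}}\label{app:lower}

\begin{proof}
For $p<1$ we have $\kl(p,q)\to\infty$ as $q\to1$. So every additively close $g$ satisfies
\begin{equation}\label{eq:winner}
u_g(p,\delta)=1\quad\text{if and only if}\quad p=1 .
\end{equation}
Consider $I(M,y)$ with $1\le M<K$. Each risky arm has gap $y/2$. Theorem \ref{thm:formula} with $k=K$ gives
\begin{equation}\label{eq:uniform}
R_d\le CT\bD_K\le C\,yTM/K .
\end{equation}

Now suppose that $y\le M/T$. By (\ref{eq:winner}), after the initial pulls UCB($g$) always pulls a risky arm that has not yet paid $0$, as long as one exists. Let $Z$ be the sum, over the risky arms, of the position of the first zero in the reward sequence of the arm. The risky arms receive at least $\min\{Z,T-K\}$ pulls in total.

The variable $Z$ is distributed as the time of the $M$th success in independent trials with success probability $y$. Markov's inequality for the number of successes in $\lfloor T/2\rfloor$ trials gives $\PP(Z\le T/2)\le yT/(2M)\le1/2$. Since $T-K\ge T/2$,
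\begin{equation}\label{eq:risky}
R_g\ge\frac y2\cdot\frac T2\cdot\frac12=\frac{yT}8 .
\end{equation}

If $Kr\le1$, take $M=1$ and $y=Kr/T$. Otherwise take $M=\min\{K-1,\lfloor\sqrt{Kr}\rfloor\}$, which is at least $\sqrt{Kr}/2$, and take $y=M/T$. In both cases (\ref{eq:uniform}) and (\ref{eq:risky}) give the result.
\end{proof}

\subsection{Proof of Theorem \ref{thm:any}}\label{app:any}

\begin{proof}
In this proof the labels of the arms are fixed and are not sorted by mean. Put $M=\lceil64(B+1)\rceil$ and $y=16\rho M/T$. If $16\rho M\ge K$, the conclusion already holds. Otherwise $M<K$ and $y<K/T\le1/K$.

Let $I=I(M,y)$. For each risky arm $i$, let $I_i$ be the instance obtained from $I$ by making arm $i$ always pay $1$.

Consider UCB($g$) on $I_i$. Arm $i$ always has index $1$. By (\ref{eq:winner}), each safe arm is pulled once, and no risky arm is pulled after its first zero. So $R_g\le Ky/2+(M-1)\le M$. The hypothesis then gives $R_\pi\le\rho M+B\le yT/8$ on $I_i$. In that instance every arm other than $i$ has gap at least $y/2$. Hence, under $\pi$,
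\[
\PP_{I_i}\big(N_i(T)>T/2\big)\ge\tfrac12 .
\]

Let $n=\lfloor1/(2y)\rfloor$, so that $1/(4y)\le n\le T/2$. In the instance $I$, the first $n$ rewards of arm $i$ all equal $1$ with probability $(1-y)^n\ge1/2$. Conditionally on this event, the run of $\pi$ up to the $n$th pull of arm $i$ has the same law as on $I_i$. Therefore $\PP_I(N_i(T)\ge n)\ge1/4$. Summing over the risky arms shows that on $I$,
\[
R_\pi\ge M\cdot\frac y2\cdot\frac n4\ge\frac M{32}.
\]
On the other hand, the hypothesis and (\ref{eq:uniform}) give $R_\pi\le C\rho^2M^2/K+M/64$ on $I$. Thus $K\le C\rho^2M\le C\rho^2(B+1)$.
\end{proof}

\subsection{Proof of Theorem \ref{thm:eps}}\label{app:eps}

\begin{lemma}\label{lem:lb}
Let $z,\delta,\delta'>0$ and $z+\delta\le x\le1$. Then $u_{d_{lb}}(1-x,\delta)<u_{d_{lb}}(1-z,\delta')$.
\end{lemma}

\begin{proof}
Solving $d_{lb}(1-x,q)=\delta$ gives
\[
1-u_{d_{lb}}(1-x,\delta)=\psi(x)\,xe^{-\delta/x},\qquad\psi(x)=(1-x)^{(1-x)/x},
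\]
with $\psi(1)=1$. The function $\log\psi(x)=-1+\sum_{i\ge1}x^i/(i(i+1))$ is increasing, and $xe^{-\delta/x}\ge x-\delta\ge z$. Hence
\[
\psi(x)\,xe^{-\delta/x}\ge\psi(z)\,z>\psi(z)\,ze^{-\delta'/z}.\qedhere
\]
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:eps}]
Put $y=1/(L\sqrt T)$ and $z=y(1+L^{-2})$. Arms $1,\dots,K-1$ are Bernoulli with mean $1-y$, and arm $K$ always pays $1-z$. Only arm $K$ is suboptimal, and $T\Delta_K=\sqrt T/L^3$. In every round $t>K$, the UCB1 bonus of every arm is at least $1/\sqrt{2T}$. This exceeds $z$ when $T$ is large.

\medskip
\emph{UCB1.} By (\ref{eq:doob}), with probability at least $1-\sqrt2K/L$ all empirical means stay at or above $1-1/\sqrt{2T}$. On this event all indices equal $1$, and the arms are pulled in rotation. So $\E[N_K(T)]=T/K+o(T)$.

\medskip
\emph{UCBoost($\epsilon$).} As $p\to1$, the left end of (\ref{eq:steps}) tends to infinity while the right end stays bounded. For large $T$, the ensemble of arm $K$ is therefore $\{d_{sq},d_{lb}\}$. The UCB1 index of this arm is $1$, so its boosted index equals its $d_{lb}$ index. The boosted index of any other arm is at most its $d_{lb}$ index.

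Fix an optimal arm, and let $S_m$ be the number of zeros among its first $m$ rewards. Suppose that it reaches a count $m$ with $S_m\ge mz+L$. By Lemma \ref{lem:lb} with $x=S_m/m$ and $\delta=f(t)/m$, its index stays below that of arm $K$ in all remaining rounds. So it is never pulled again.

Let $m_1=\lceil L^{5/2}/y\rceil$, which is $o(T)$. For large $T$ and $m\le m_1$ we have $m(z-y)\le L$. Hence the arm is pulled at most $m_1$ times whenever
\begin{equation}\label{eq:walk}
\max_{m\le m_1}(S_m-my)\ge2L .
\end{equation}
The walk $S_m-my$ has centered i.i.d.\ increments bounded by $1$. Its variance at time $m_1$ is $(1+o(1))L^{5/2}$, which tends to infinity, so the Lindeberg condition holds. By the invariance principle for triangular arrays, the left side of (\ref{eq:walk}), divided by $L^{5/4}$, converges in law to the maximum of a standard Brownian motion on $[0,1]$. That maximum is almost surely positive, and $2L/L^{5/4}\to0$. Thus (\ref{eq:walk}) holds with probability $1-o(1)$.

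Since $K$ is fixed, with probability $1-o(1)$ this happens for all the optimal arms. In that case $N_K(T)\ge T-Km_1$. So $\E[N_K(T)]=(1-o(1))T$.

\medskip
\emph{kl-UCB.} We have $d_h(\mu_K,\mu^*)\ge(\sqrt z-\sqrt y)^2\ge y/(9L^4)$ and $\Delta_K=y/L^2$. Lemma \ref{lem:pulls} with $d=d_h$ and $g=\kl$ gives $R_{\kl}\le CL^3$.
\end{proof}

\subsection{Proof of Proposition \ref{prop:irregular}}\label{app:irregular}

\begin{proof}
Let the two arms always pay $1/2$ and $1/2-\Delta$, where $\Delta=\sqrt{L/T}$. By Lemma \ref{lem:lb}, UCB($d_{lb}$) does not pull arm $2$ once its count is at least $L/\Delta$. So $R_{d_{lb}}\le L+1$.

Now run UCB($g$), and suppose that $N_2(T)<T/60$. In the last round $t$ in which arm $1$ is pulled, its count is at least $T/2$. Since $g\ge d_{sq}$, its index is at most $1/2+\Delta$. For large $T$,
\[
\kl(\tfrac12-\Delta,\tfrac12+\Delta)\le\frac{4\Delta^2}{1/4-\Delta^2}\le\frac{20L}T<\frac{f(t)}{N_2(t-1)},
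\]
where the last step uses $f(t)\ge L/3$. Since $g\le\kl$, the index of arm $2$ in round $t$ exceeds $1/2+\Delta$. This contradicts the choice of arm $1$. Hence $R_g\ge\Delta T/60=\sqrt{TL}/60$.
\end{proof}

\end{document}
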